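# Indifferent Hierarchies in Controllable Systems, with Exact Divergence Rates on Compact State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence conditions of the Zhao–Slotine observer for inertial navigation do not involve the sampling period, because the strapdown equations are a hierarchy of distance-preserving subsystems. We show that this structure is forced. A smooth, complete, controllable system is globally such a hierarchy whenever its linearized response to input errors, along periodic inputs, is subexponential in both directions of time. For controllable systems on a compact state space, with dynamics uniformly bounded in $C^1$, we obtain a dichotomy. Either some closed trajectory is exponentially unstable, or the system is such a hierarchy and its worst-case sensitivity has order exactly $t^{d-1}$, where $d$ is the least number of levels. The second case is precisely the one in which a fixed-gain geodesic observer, fed with samples of the state, can be made to converge for every sampling period.

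## 1 Introduction

This paper asks which nonlinear systems have the structure that Zhao and Slotine [1] use to build discrete observers for inertial navigation. In terms of the attitude matrix $R$, their strapdown model is

$$\dot R=R[\omega],\qquad \dot v=R\gamma,\qquad \dot r=v, \tag{1}$$

where $[\omega]$ is the cross-product matrix of the turn rate and $\gamma$ is the acceleration in body coordinates. The system is a hierarchy, since $R$ drives $v$ and $v$ drives $r$. Each level is *indifferent* in the sense of contraction theory [2]: given the levels that drive it, it preserves a metric. As a result, the sampling period drops out of the convergence conditions in [1]. That paper likens (1) to a triple integrator, and treats the hierarchy as a convenient feature of the physics.

We show that both observations reflect general facts about smooth, complete, controllable systems.

- If the linearized response to input errors along periodic inputs is subexponential in both directions of time, the system is globally a hierarchy of indifferent systems (Theorem 1).
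- Suppose the state space is compact and the dynamics are uniformly $C^1$-bounded. Then worst-case divergence is either exponential or of the same order as for a chain of $d$ integrators, where $d$ is the least depth of an indifferent hierarchy (Theorem 2).
- In the same compact setting, a hierarchy is necessary and sufficient for a fixed-gain geodesic observer with full-state samples to work at every sampling period (Theorem 3).

Contraction theory usually goes the other way, from a given hierarchy to estimates [2], while Krener [3] derives cascades from the structure of the system's Lie algebra. The closest converse statements come from dynamics. Furstenberg [4] shows that minimal distal actions are towers of isometric extensions, and Rees [5] refines this on manifolds. These topological results assume that distinct trajectories never approach each other. Our hypotheses concern only the linearization.

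From linear data one obtains invariant flags with invariant metrics on the quotients. This was done by Conze and Guivarc'h [6] for matrix groups, and by Kalinin and Sadovskaya [7, Theorems 3.9 and 3.10] for cocycles over Anosov maps, together with a polynomial upper bound. Bochi and Navas [8] construct almost invariant metrics for subexponential cocycles. Such results concern virtual displacements and do not decompose the state space. What is new here is that controllability yields smooth global subsystems and, in the compact case, a matching lower bound whose exponent counts them. By contrast, marginally unstable switched linear systems can grow like $t^{1/3}$ [9].

Section 2 constructs the hierarchy. Section 3 derives the exact rate and the observer result. Section 4 gives examples, including (1), and Section 5 concludes. The classical results we use are stated in the Appendix.

## 2 Basic Decomposition

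Consider

$$\dot x=f(x,u),\qquad x\in M,\quad u\in U, \tag{2}$$

on a connected manifold $M$ without boundary, of dimension $n\ge1$. Throughout, each field $f_u=f(\cdot,u)$ is $C^\infty$ and complete, and inputs are piecewise constant. The system is assumed *controllable*: every state can be steered to every other.

Let $\Phi(t,\tau)$ be the transition matrix of virtual displacements along a trajectory. A *loop* is a trajectory with $x(T)=x(0)$ and $T>0$. Its *monodromy* is $\Phi(T,0)$, whose eigenvalues are its *multipliers*.

**Definition.** System (2) is an *indifferent hierarchy of depth $d$* if there are smooth fiber bundles

$$M=M_d\to M_{d-1}\to\cdots\to M_0=\{\text{point}\},$$

with connected fibers of positive dimension, such that:

1. every $f_u$ projects to every $M_j$;
2. the fibers of $M_j\to M_{j-1}$ carry a smooth family of Riemannian metrics, independent of input and time, and the flows map fibers isometrically onto fibers.

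In adapted coordinates this reads $\dot x_j=f_j(x_1,\dots,x_j,u)$, with metrics $\Theta_j^T\Theta_j$ whose generalized Jacobians

$$\Big(\dot\Theta_j+\Theta_j\frac{\partial f_j}{\partial x_j}\Big)\Theta_j^{-1}$$

are skew-symmetric.

For a trajectory and a value $w\in U$, put

$$\xi_w(\tau)=\Phi(0,\tau)\,f(x(\tau),w)\in T_{x(0)}M .$$

For $\tau<0$, this is the first-order effect on the present state of a brief spurious input $w$ inserted at time $\tau$. For $\tau>0$, it is the present displacement equivalent to such an insertion. Call the system *marginal* if, for every periodic input on $\mathbb R$, every corresponding trajectory, every $w$ and every $\varepsilon>0$,

$$|\xi_w(\tau)|=O(e^{\varepsilon|\tau|})\qquad(\tau\to\pm\infty).$$

The trajectory need not be periodic or bounded. No metric on $M$ is involved, since all the vectors lie in one tangent space.

**Theorem 1.** *A marginal controllable system (2) is an indifferent hierarchy.*

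The proof has three steps. We find the virtual displacements that stay bounded, integrate them to a foliation, and then obtain a subsystem with closed fibers.

**First**, we study virtual displacements around loops. Let $S$ be the semigroup of forward flow maps of (2), including the identity, and let $G$ be the group it generates. Fix $x\in M$ and put

$$H=\{Dg(x):g\in G,\ gx=x\}.$$

Call a group of diffeomorphisms *smoothly transitive* if it is transitive and contains a jointly smooth family $\sigma(t)$, for $t$ near $0\in\mathbb R^n$, such that $\sigma(0)=\mathrm{id}$ and $t\mapsto\sigma(t)x$ is a local diffeomorphism. Write $X_v$ for the vector field $\partial_v\sigma(0)$. For such a group, any $H$-invariant subspace of $T_xM$, or inner product or density on a subquotient, *spreads* to a $G$-invariant field on $M$. The family $\sigma$ shows that this field is smooth.

Call a loop at $x$ *rich* if its vectors $\xi_w(\tau)$, for $0\le\tau\le T$ and $w\in U$, span $T_xM$.

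**Lemma 1.** *Rich loops exist, $G$ is smoothly transitive, and $H$ is generated by the monodromies of the loops at $x$.*

*Proof.* Let $W_y$ be the span of the vectors $Ds(y)^{-1}f_w(sy)$ with $s\in S$ and $w\in U$. Then $Ds(y)^{-1}W_{sy}\subset W_y$. By controllability, $\dim W_y$ is constant, so $W$ is $G$-invariant. It contains every field $g_*f_w$, and hence $W_y=T_yM$ by (A1).

For a loop $\alpha$ at $x$, let $P_\alpha$ be its monodromy and $W(\alpha)$ the span of its vectors $\xi_w(\tau)$. If $\alpha\beta$ denotes $\alpha$ followed by $\beta$, then

$$W(\alpha\beta)=W(\alpha)+P_\alpha^{-1}W(\beta). \tag{3}$$

Choose $\alpha$ with $\dim W(\alpha)$ maximal. Then $W(\beta)\subset P_\alpha W(\alpha)$ for all $\beta$. Every trajectory from $x$ extends to a loop, so the spaces $W(\beta)$ span $W_x$. Thus $\alpha$ is rich.

For $\sigma$, compose the flows of $n$ fields $g_*f_w$ that are independent at $x$.

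Finally, choose $p_y,r_y\in S$ with $p_yx=y$, $r_yy=x$ and $p_x=r_x=\mathrm{id}$. For $s\in S$,

$$r_{sy}\,s\,r_y^{-1}=(r_{sy}\,s\,p_y)(r_yp_y)^{-1}$$

is a quotient of two elements of $S$ fixing $x$. Any word in $S\cup S^{-1}$ fixing $x$ is a telescoping product of such maps and their inverses. ∎

The next lemma is a form of the classical triangularization in [6].

**Lemma 2.** *Let $\Sigma$ be a semigroup of real matrices all of whose eigenvalues have modulus one, and let $H$ be the group it generates. Let $\mathcal A$ be the linear span of $\Sigma$, let $J$ be its radical, and let $\ell\ge1$ be least with $J^\ell=0$. Put $E_0=0$ and $E_j=\{v:J^jv=0\}$. Then:*

*(a) $H$ preserves an inner product on each $E_j/E_{j-1}$, has only eigenvalues of modulus one, and is bounded in $\mathcal A/J$.*

*(b) $E_1\ne0$ is the set of vectors with bounded $H$-orbit.*

*(c) If $H$ preserves a lattice of full rank, then $E_1$ is spanned by lattice vectors.*

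*Proof.* By Cayley–Hamilton, $H\subset\mathcal A$. The radical is the kernel of the form $\operatorname{tr}(ab)$ on $\mathcal A$. Since traces are bounded on $\Sigma$, and $\Sigma$ spans $\mathcal A$, it follows that $\Sigma$ is bounded in $\mathcal A/J$.

So $\Sigma$ acts on each $E_j/E_{j-1}$ boundedly and with determinant $\pm1$. The closure of this action is a compact subsemigroup of a group, hence a compact group. This gives the inner products and the eigenvalues in (a). The trace argument then applies to $H$ as well.

The vectors with bounded orbit form a submodule on which $H$ preserves an inner product. This submodule is semisimple, so $J$ annihilates it. Together with (a) and the nilpotence of $J$, this proves (b). In a lattice basis, $\mathcal A$, $J$ and $E_1$ are defined over $\mathbb Q$, which proves (c). ∎

Call a pair $(G,M)$ *neutral* if $G$ is smoothly transitive and all eigenvalues of $H$ have modulus one.

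**Lemma 3.** *If (2) is marginal, then $(G,M)$ is neutral.*

*Proof.* Repeat a rich loop $\alpha$ periodically. Then $\xi_w(\tau+mT)=P_\alpha^{-m}\xi_w(\tau)$ for $m\in\mathbb Z$. Thus $\|P_\alpha^m\|$ is subexponential in $|m|$, and the multipliers of $\alpha$ have modulus one.

By (3), $\alpha\beta$ is rich for every loop $\beta$. So the monodromies of rich loops form a semigroup, and the group they generate contains every $P_\beta=P_{\alpha\beta}P_\alpha^{-1}$. Apply Lemmas 1 and 2. ∎

**Second**, we integrate the bounded displacements. Call a $G$-invariant foliation *isometric* if it has a $G$-invariant Riemannian metric along its leaves. The leaves are then homogeneous, and hence complete. The use of a sub-Laplacian to control isometries in the next proof is borrowed from Capogna and Le Donne [10].

**Lemma 4.** *If $(G,M)$ is neutral, then $E_1$ spreads to the tangent bundle of an isometric foliation $\mathcal F$.*

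*Proof.* Spread $E_1$ and its inner product to a distribution $D$. The brackets of sections of $D$ up to any given length span a $G$-invariant distribution, which therefore has constant rank. These distributions increase to the tangent bundle of an invariant foliation $\mathcal F$. Since $H$ has determinant $\pm1$ on $T_x\mathcal F$, the leaves carry an invariant smooth density.

On the leaf $L$ through $x$, let $\mathcal L=\operatorname{div}\circ\operatorname{grad}_D$. This operator commutes with every $g\in G$ fixing $x$. By (A2), there are $C$ and $N$ with

$$|d\psi(x)|\le C\sum_{j=0}^N\sup_L|\mathcal L^j\psi|\qquad\text{for all }\psi\in C_c^\infty(L).$$

Take $\psi=\varphi\circ g$, where $\varphi\in C_c^\infty(L)$ is a coordinate function near $x$. The right side does not depend on $g$. So $H$ is bounded on $T_x\mathcal F$, and $T_x\mathcal F=E_1$. ∎

**Third**, we pass from foliations to fiber bundles. Leaves need not be closed, so they may not define a subsystem. The next lemma is a version of Molino's theorem on leaf closures [11].

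**Lemma 5.** *Let $G$ be smoothly transitive on $M$. The leaf closures of a $G$-invariant foliation are the fibers of a smooth bundle $M\to M'$. The group $G$ is smoothly transitive on $M'$, and the stabilizer $G_Z$ of the fiber $Z\ni x$ is smoothly transitive on $Z$.*

*Proof.* Let $L$ be the leaf through $x$ and $Z=\overline L$, which is a union of leaves. Suppose $gx\in Z$. Then $gZ\subset Z$. Choose $t_m\to0$ with $g\sigma(t_m)x\in L$. The maps $g\sigma(t_m)$ preserve $L$, so

$$g^{-1}x=\lim\sigma(t_m)^{-1}g^{-1}x\in Z.$$

Hence $gZ=Z$. The sets $gZ$ therefore partition $M$.

Let $E$ be the set of $v\in\mathbb R^n$ for which the local flow of $X_v$ preserves $Z$. It is a subspace, by the Trotter product formula. Let $W$ be a complement.

We claim that the sets $\sigma(w)Z$ are distinct for small $w\in W$. Otherwise there are $w_m\ne w_m'$ tending to $0$ such that $g_m=\sigma(w_m')^{-1}\sigma(w_m)$ preserves $Z$. Put $\epsilon_m=|w_m-w_m'|$, and assume $(w_m-w_m')/\epsilon_m\to v\in W$. In charts,

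$$g_m^{\pm1}=\mathrm{id}\pm\epsilon_mX_v+o(\epsilon_m)$$

locally uniformly. Suitable iterates of $g_m$ then converge to the flow of $X_v$, as in Euler's method. So the unit vector $v$ lies in $E$, a contradiction.

In the chart $(v,w)\mapsto\sigma(w)e^{X_v}x$, defined near $0\in E\times W$, the slice with given $w$ lies in $\sigma(w)Z$. Thus the sets $gZ$ are the leaves of a foliation, and each meets this chart, or any $G$-translate of it, in at most one slice.

The equivalence relation is closed. Indeed, if $y_m\in\sigma(t_m)Z$ with $t_m\to0$ and $y_m\to y$, then $y=\lim\sigma(t_m)^{-1}y_m\in Z$. Hence the leaf space $M'$ is a Hausdorff manifold, and $(w,z)\mapsto\sigma(w)z$ is a local trivialization. Restricting $\sigma$ to $W$, and to $\{t:\sigma(t)x\in Z\}$, proves the last assertions. ∎

**Lemma 6.** *Let $G$ be smoothly transitive on $Z$, and let $\mathcal F$ be an isometric foliation with dense leaves. Let $\mathfrak a$ be the Lie algebra of vector fields whose local flows preserve $\mathcal F$ and its metric, and let $\mathfrak k$ be the ideal of those tangent to $\mathcal F$. Then:*

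*(a) A field of $\mathfrak a$ tangent to $\mathcal F$ at one point lies in $\mathfrak k$.*

*(b) $\mathfrak a$ is finite-dimensional, and its simply connected group $A$ acts transitively on $Z$.*

*(c) The leaves are the orbits of the connected subgroup $K$ with Lie algebra $\mathfrak k$.*

*Proof.* In a foliation chart, the transverse components of a field preserving $\mathcal F$ depend only on the transverse coordinates. Tangency at one point therefore propagates along a leaf, and then everywhere by density. This proves (a), and shows that $\mathfrak k$ has finite codimension.

Restriction embeds $\mathfrak k$ in the Killing fields of one leaf, so $\dim\mathfrak a<\infty$. The fields $X_v$ lie in $\mathfrak a$, and $G$ preserves $\mathfrak a$. So $\mathfrak a$ spans every tangent space, and by (a), $\mathfrak k$ spans $T\mathcal F$.

By (A3), it remains to prove that each $X\in\mathfrak a$ is complete. Fields of $\mathfrak k$ are complete because the leaves are. Composing their flows with a subfamily of $\sigma$ gives a smooth family $\Psi(\tau)$ of automorphisms of $\mathcal F$ and its metric, with $\Psi(0)=\mathrm{id}$, such that the fields $(\partial_i\Psi)\circ\Psi^{-1}$ form a basis of $\mathfrak a$ for small $\tau$. Solve the finite-dimensional equation

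$$\sum_i\dot\tau_i\,(\partial_i\Psi)\circ\Psi^{-1}=X,\qquad\tau(0)=0.$$

Then $\Psi(\tau(t))$ is the flow of $X$ on all of $Z$ for small $|t|$, so $X$ is complete. ∎

In this situation we write $Z=A/\Gamma$, where $\Gamma$ is the stabilizer of $x$, and we let $\mathfrak h$ be the Lie algebra of $\Gamma$. The orbits of a $G$-invariant ideal of $\mathfrak a$ form a $G$-invariant foliation. We use the following observation twice.

$(*)$ *If $\Gamma$ is discrete, $V\subset A$ is central and $V\Gamma$ is dense, then $A$ is abelian.*

Indeed, commutators of elements of $V\Gamma$ lie in $\Gamma$. By density all commutators do, and by connectedness they are trivial.

**Lemma 7.** *Let $(G,Z)$ be neutral, and suppose every invariant foliation of positive dimension has dense leaves. Then $H$ is bounded on $T_xZ$.*

*Proof.* Apply Lemma 6 to the foliation $\mathcal F$ of Lemma 4. If $\mathfrak b\ne0$ is a $G$-invariant ideal with connected subgroup $B$, its orbits are dense, so $B\Gamma$ is dense in $A$.

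*Suppose $\mathfrak a$ is semisimple.* Write $\mathfrak a=\mathfrak k\oplus\mathfrak b$ as a sum of ideals. If $\mathfrak b=0$, then $Z$ is one leaf and we are done. Otherwise $B\Gamma$ is dense.

The group $\Gamma$ acts on the leaf through $x$ by isometries fixing $x$. It therefore preserves the norm $|X(x)|+|\nabla X(x)|$ on $\mathfrak k$. Since $B$ acts trivially on $\mathfrak k$, density shows that $\operatorname{Ad}A$ is bounded there. Thus $K$ is compact by (A5). The dense leaf $Kx$ is closed, and again $Z$ is one leaf.

*Suppose $\mathfrak a$ is not semisimple.* The derived series of its radical contains a nonzero $G$-invariant abelian ideal. Choose a minimal such ideal $\mathfrak v$. Its subgroup $V$ is a closed vector group. We show that either $V$ is transitive or $A$ is abelian.

A field of $\mathfrak v$ vanishing at a point vanishes on a dense $V$-orbit, so $V$ acts locally freely. The space $\mathfrak h+\mathfrak v$ consists of the fields tangent to the $V$-orbit at $x$. As in Lemma 6(a), these are tangent to all $V$-orbits, so they form a $G$-invariant ideal. By minimality, the centralizer of $\mathfrak h$ in $\mathfrak v$ is $0$ or $\mathfrak v$.

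If it is $0$, take a basis $Y_i$ of $\mathfrak h$. Let $\zeta_i(z)\in\mathfrak v$ be the field agreeing with $Y_i$ at $z$. The maps $\zeta_i$ are continuous and, up to a common sign,

$$\zeta_i(e^vx)=[v,Y_i].$$

The linear map $v\mapsto([v,Y_i])_i$ is injective. Hence convergence of $e^{v_m}x$ implies convergence of $v_m$. The dense orbit $Vx$ is closed, so $V$ is transitive.

If the centralizer is $\mathfrak v$, the fields of $\mathfrak h$ vanish on $Vx$. So $\mathfrak h=0$ and $\Gamma$ is discrete. By minimality, $\mathfrak v$ is either central or has no nonzero $A$-fixed vector. In the first case $(*)$ applies. In the second we show that $V\neq A$ is impossible, using the commutator method of Bieberbach and Zassenhaus [12, Chapter VIII].

Using a local section of $A\to A/V$, write elements lying over a small neighborhood of the identity as $(v,s)$. Here $v\in\mathfrak v$ is arbitrary and $s$ is an exponential coordinate on $A/V$. Let $\rho_s$ be the action on $\mathfrak v$. The commutator of $(v,s)$ and $(w,t)$ is $(v',s')$, where

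$$v'=(I-\rho_s\rho_t\rho_s^{-1})v+(\rho_s-\rho_{s'})w+c(s,t).$$

The functions $s'$ and $c$ of $(s,t)$ are smooth and vanish when $s=0$ or $t=0$. Therefore

$$|s'|\le C|s||t|,\qquad |v'-(\rho_s-I)w|\le C|t|\,(1+|v|+|s||w|). \tag{4}$$

The image of $\Gamma$ in $A/V$ is dense. For any small $\eta$, we can thus fix finitely many $\gamma_i=(v_i,s_i)\in\Gamma$ with $|s_i|\le\eta$ and

$$\max_i|(\rho_{s_i}-I)w|\ge c_0|w|\quad\text{for all }w,\qquad c_0>0. \tag{5}$$

If $\eta$ is small enough and $|t|\le\eta$, commutation with any $\gamma_i$ gives

$$|s'|\le|t|/2,\qquad |v'|\le|w|/2+C'|t|.$$

Take $(w,t)\in\Gamma$ with $t\ne0$ arbitrarily small, which is possible when $V\ne A$. Its iterated commutators with the $\gamma_i$ tend uniformly to the identity, so they are eventually trivial. A nontrivial one of maximal length, say $(\bar w,\bar t)$, commutes with all $\gamma_i$ and has $|\bar t|\le|t|$. By (4) and (5),

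$$c_0|\bar w|\le C''|t|(1+|\bar w|).$$

So $\Gamma$ has nontrivial elements arbitrarily near the identity, a contradiction.

We now have a transitive $G$-invariant abelian algebra $\mathfrak b$, equal to $\mathfrak v$ or $\mathfrak a$. Thus $Z=\mathfrak b/\Gamma_0$ with $\Gamma_0$ discrete, and $G$ acts by affine maps. Since translations preserve $\mathcal F$, the linear parts of $G$ preserve $E_1$ as well as $\Gamma_0$.

Let $E'=E_1\cap\operatorname{span}\Gamma_0$ if $\Gamma_0\ne0$, and $E'=E_1$ otherwise. By Lemma 2(b,c), $E'$ is nonzero and has closed image in $Z$. Its translates form an invariant foliation, whose leaves must be dense. Hence $E'=\mathfrak b$, and $H$ is bounded. ∎

*Proof of Theorem 1.* Among the bundles $M\to M'$ given by Lemma 5 with fibers of positive dimension, choose one whose fiber $Z$ has least dimension. The map to a point is one candidate. By Lemmas 3 and 5, $(G_Z,Z)$ is neutral.

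A $G_Z$-invariant foliation of $Z$ of positive dimension spreads to a $G$-invariant foliation of $M$. By Lemma 5 and minimality, its leaves are dense in $Z$. Lemma 7 now gives an $H$-invariant inner product on $T_xZ$, which spreads to the required fiber metrics.

The flows permute the fibers, so (2) projects to $M'$. The projected system is smooth, complete and controllable. It is marginal because its vectors $\xi_w(\tau)$ are projections of those of (2). Induction on the dimension completes the proof. ∎

## 3 Extensions of the Basic Decomposition

In this section $M$ is compact, and the fields $f_u$ are bounded in $C^1$ uniformly in $u$. Marginality is not assumed. Section 3.1 determines the rate at which trajectories diverge, and Section 3.2 applies it to discrete observers.

### 3.1 Exact Divergence Rate

Fix a Riemannian metric, and let

$$\Lambda(t)=\sup\|\Phi(\tau,0)\|,$$

where the supremum is over all inputs, all initial states and $0\le\tau\le t$. This is the worst factor by which dead reckoning can amplify an initial error within time $t$.

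**Theorem 2.** *For a controllable system (2) on a compact manifold, with uniformly $C^1$-bounded fields, exactly one of the following holds.*

*(i) Some loop has a multiplier of modulus greater than one, and $\Lambda$ grows exponentially.*

*(ii) The system is an indifferent hierarchy. If $d\le n$ is its least depth, there are $c,C>0$ with*

$$c\,(1+t)^{d-1}\le\Lambda(t)\le C\,(1+t)^{d-1}\qquad\text{for all }t\ge0.$$

We need four further lemmas.

**Lemma 8.** *If no loop has a multiplier of modulus greater than one, then $(G,M)$ is neutral.*

*Proof.* Write $\operatorname{Jac}_s(y)$ for the volume expansion of $s$ at $y$. We first choose the maps $p_y,r_y$ of Lemma 1 with Jacobians bounded below.

In a rich loop, pick a basis $\xi_{w_i}(\tau_i)$, $i=1,\dots,n$. Insert the input $w_i$ at time $\tau_i$ for a duration $\theta_i$. This defines $s_\theta\in G$, which lies in $S$ when all $\theta_i\ge0$. The maps $\theta\mapsto s_\theta x$ and $\theta\mapsto s_\theta^{-1}x$ are local diffeomorphisms near $0$. So the images of a small compact ball of positive $\theta$ contain nonempty open sets $O$ and $O'$.

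By controllability, the sets $s(O)$ with $s\in S$ cover $M$, and so do the sets $s^{-1}(O')$. Finite subcovers give $p_y,r_y$ with Jacobians at least some $c>0$.

The loop $r_{sy}\,s\,p_y$ has Jacobian at most one, so $\operatorname{Jac}_s(y)\le c^{-2}$ for all $s\in S$ and all $y$. The lower semicontinuous function $\mu=\sup_{s\in S}\operatorname{Jac}_s$ satisfies

$$1\le\mu\le c^{-2},\qquad \mu(sy)\operatorname{Jac}_s(y)\le\mu(y).$$

Both sides of the last inequality have the same integral over $M$, so they agree almost everywhere. By continuity, $\operatorname{Jac}_s\ge c^2$ everywhere.

Applying this to powers of a loop shows that its monodromy has determinant of modulus at least one. All multipliers therefore have modulus one, and Lemmas 1 and 2 apply. ∎

The proof of Theorem 1 splits off a smallest possible level. For the least depth, we must split off all of $E_1$ at once.

**Lemma 9.** *If $(G,M)$ is neutral and $M$ is compact, the foliation of Lemma 4 has compact leaves.*

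*Proof.* By Lemma 5, it suffices to prove the following: if $(G,Z)$ is neutral, $Z$ is compact, and some isometric foliation has dense leaves, then $H$ is bounded on $T_xZ$. Applied to a leaf closure, this gives $T_xZ\subset E_1$, so the closure is the leaf.

Use Lemma 6. The norm $\sup_Z|X|$ on $\mathfrak k$ is $A$-invariant. Hence $\mathfrak k=\mathfrak k'\oplus\mathfrak z$, where $\mathfrak k'$ is compact semisimple and $\mathfrak z$ is the center. Both are $G$-invariant ideals of $\mathfrak a$.

Suppose first that $\mathfrak k$ is abelian. Its nonzero fields vanish nowhere, so $\mathfrak h=0$ by Lemma 6(a). Thus $\Gamma$ is a cocompact lattice and $K\Gamma$ is dense. By (A4), $A$ is solvable, and the product of its nilradical with $\Gamma$ is closed. The nilradical contains $K$, so it equals $A$.

The action of $A$ on $\mathfrak k$ is now both unipotent and bounded, and hence trivial. By $(*)$, $Z$ is the torus $\mathfrak a/\Gamma$. The group $H$ acts on it linearly. By Lemma 2(c), the bounded vectors define a closed subtorus. This subtorus contains a dense leaf, so it is $Z$.

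In general, the orbits of $\mathfrak z$ form an isometric foliation with complete flat leaves. Let $Z'$ be the closure of its leaf through $x$. A bounded Killing field on a complete flat manifold is parallel. The abelian case therefore applies to this foliation on $Z'$, and $H$ is bounded on $T_xZ'$.

The compact group with Lie algebra $\mathfrak k'$ commutes with $\mathfrak z$, so it acts on the space of these leaf closures. It has a dense orbit there, and is therefore transitive. Consequently

$$T_xZ=\mathfrak k'(x)+T_xZ',$$

and both summands consist of bounded vectors. ∎

The next lemma builds on the fact that finitely many Euclidean isometries with no common fixed point have products escaping linearly; see Breuillard and Fujiwara [13, Proposition 1.10]. We need escape in every available direction, so that the rates can be multiplied across levels.

**Lemma 10.** *In the setting of Lemma 2, let $h_1=I$ and $h_2,\dots,h_m\in\Sigma$ span $\mathcal A$. There is $c>0$ such that, for every $N\ge1$, some product of $N$ of the $h_i$ has norm at least $cN^{\ell-1}$.*

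*Proof.* Assume $\ell\ge2$. Let $B_N$ be the absolutely convex hull of the products of length $N$. These sets increase with $N$, satisfy $B_NB_{N'}\subset B_{N+N'}$, and are neighborhoods of $0$ in $\mathcal A$.

By (A5), $\mathcal A/J^2=\mathcal A_0\oplus Q$, where $\mathcal A_0$ is a subalgebra and $Q=J/J^2$. Modulo $J^2$, write

$$h=(1+b(h))\,\kappa(h),\qquad b(h)\in Q,\quad\kappa(h)\in\mathcal A_0 .$$

The group $\kappa(H)$ is bounded by Lemma 2. So the action $h\cdot q=\kappa(h)q\kappa(h)^{-1}$ preserves an inner product on $Q$, and

$$b(hh')=b(h)+h\cdot b(h'). \tag{6}$$

Conjugating $\mathcal A_0$ by $1+q$ replaces $b(h)$ by $b(h)+h\cdot q-q$. The range of $q\mapsto\sum_i(h_i\cdot q-q)$ is the orthogonal complement of the common fixed vectors of the $h_i$. We may therefore assume that $\beta=\frac1m\sum_ib(h_i)$ is fixed by every $h_i$. By (6), the mean of $b$ over the words of length $r$ is then $r\beta$.

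Let $Q_0$ be the span of the values of $b$ on all words. It is invariant under the $h_i$, by (6). Fix $r$ so that the words of length $r$ already span it.

Take a unit vector $e\in Q_0$, with its sign chosen so that $\langle e,\beta\rangle\ge0$. For any word $h$, consider the $m^r$ numbers $\langle e,h\cdot b(w)\rangle$, where $w$ has length $r$. Their sum is nonnegative, and one has modulus at least a constant $c_1>0$ independent of $e$ and $h$. So one of them is at least $c_2=c_1/m^r$. Appending such a word $N$ times gives a word $h$ of length $Nr$ with

$$\langle e,b(h)\rangle\ge c_2N .$$

By convex separation, the absolutely convex hull of the values of $b$ on words of length $Nr$ contains the ball of radius $c_2N$ in $Q_0$.

Now $b(h)=h\kappa(h)^{-1}-1$ with $\kappa(h)^{-1}$ bounded. Also, $Q$ is spanned by the elements $b(h_i)\kappa(h_i)$. Hence for each $j\in J$ there is a constant $C_j$ with

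$$Nj\in C_jB_{Nr+2}+J^2\qquad\text{for all }N\ge1 .$$

Choose $j_1,\dots,j_{\ell-1}\in J$ with nonzero product, and multiply the corresponding elements of $C_{j_i}B_{Nr+2}$. Every error term lies in $J^\ell=0$, so

$$N^{\ell-1}j_1\cdots j_{\ell-1}\in C\,B_{(\ell-1)(Nr+2)} .$$

The largest norm in $B_N$ is attained at a product, and the lemma follows. ∎

The last lemma is the usual scaling argument for hierarchies [2].

**Lemma 11.** *Suppose $TM$ has a smooth invariant flag of length $d$, with invariant metrics on the successive quotients. Then there are a constant $C_0$ and metrics $|\cdot|_\varepsilon$, for $0<\varepsilon\le1$, such that along every trajectory*

$$\varepsilon^{d-1}|\delta x|_1\le|\delta x|_\varepsilon\le|\delta x|_1,\qquad \frac{d}{dt}|\delta x|_\varepsilon\le C_0\varepsilon\,|\delta x|_\varepsilon . \tag{7}$$

*In particular, $\Lambda(t)\le C(1+t)^{d-1}$. The same holds for the induced dynamics on an invariant quotient of $TM$.*

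*Proof.* Split the flag smoothly. Write $\delta x=(\delta z_1,\dots,\delta z_d)$, ordered so that each component is driven by the preceding ones. The quadratic form $\frac d{dt}|\delta z_j|^2$ depends only on $\delta z_1,\dots,\delta z_j$. It vanishes when $\delta z_j=0$, and also when all the preceding components vanish. Its coefficients are uniformly bounded, so

$$\frac d{dt}|\delta z_j|^2\le C|\delta z_j|\sum_{i<j}|\delta z_i| .$$

The metric $|\delta x|_\varepsilon^2=\sum_j\varepsilon^{2(j-1)}|\delta z_j|^2$ satisfies (7). For the bound on $\Lambda$, take $\varepsilon=1/(1+t)$. ∎

*Proof of Theorem 2.* Repeating an unstable loop gives exponential growth, which by Lemma 11 excludes a hierarchy.

Suppose there is no unstable loop. By Lemma 8, Lemma 2 applies to the monodromies at $x$, and defines an integer $\ell$. A product of $N$ monodromies from a fixed finite list is realized in time $O(N)$. Lemma 10 therefore gives

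$$\Lambda(t)\ge c(1+t)^{\ell-1}. \tag{8}$$

We show by induction on $n$ that there is a hierarchy of depth at most $\ell$. Lemmas 4, 5 and 9 give a bundle $M\to M'$ with invariant fiber metrics and with vertical space $E_1$ at $x$. If $\ell=1$, then $M'$ is a point.

Otherwise, the spaces $E_j/E_1$ spread to a flag of length $\ell-1$ on $TM/T\mathcal F$. By Lemma 11, the system on $M'$ has sensitivity $O((1+t)^{\ell-2})$, and so it has no unstable loop. Applying (8) on $M'$ shows that its own integer $\ell'$ is at most $\ell-1$. The induction hypothesis gives the required hierarchy.

Thus the least depth satisfies $d\le\ell$. Applying Lemma 11 to a hierarchy of depth $d$, and comparing with (8), gives $d=\ell$ and both bounds. ∎

### 3.2 Discrete Observers

Suppose the state is measured at instants $t_i\to\infty$, with $t_0=0$. Given a Riemannian metric and a gain $0<k<1$, consider

$$\dot{\hat x}=f(\hat x,u),\qquad \hat x_i^+=\exp_{x_i}\!\big(k\,\exp_{x_i}^{-1}\hat x_i^-\big), \tag{9}$$

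where $x_i=x(t_i)$ and $\exp^{-1}$ selects any minimizing geodesic. In a Euclidean metric this is the update $\hat x_i^+=k\hat x_i^-+(1-k)x_i$ of [1].

**Theorem 3.** *Under the assumptions of Theorem 2, fix any $k\in(0,1)$.*

*(a) If the system is an indifferent hierarchy, then for every $\Delta>0$ there is a metric in which (9) converges globally and exponentially. The convergence is uniform over all inputs and all sampling sequences with gaps at most $\Delta$.*

*(b) Otherwise, there are a sampling period and a periodic trajectory for which (9) is unstable in every metric.*

*Proof.* For (a), use (7), with $\varepsilon$ so small that $ke^{C_0\varepsilon\Delta}<1$. Over a time $t$ without measurements, the distance from $\hat x$ to $x$ grows by at most $e^{C_0\varepsilon t}$. Each update multiplies it by $k$. So

$$\operatorname{dist}(\hat x(t),x(t))\le k^{-1}\big(ke^{C_0\varepsilon\Delta}\big)^{t/\Delta}\operatorname{dist}(\hat x(0),x(0)).$$

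For (b), Theorem 2 gives a loop of period $T$ whose monodromy $P$ has an eigenvalue $\lambda$ with $|\lambda|>1$. Sample with period $NT$, where $k|\lambda|^N>1$. In any metric, the map from one updated estimate to the next is smooth near the true state and fixes it. Its derivative there is $kP^N$, so this fixed point is unstable. ∎

**Remark.** The depth also fixes the cost of the metric. Define the distortion of a metric as the ratio of the largest to the smallest length it gives to reference unit vectors. If displacements grow at rate at most $\varepsilon$ in that metric, then $\Lambda(1/\varepsilon)$ is at most $e$ times the distortion. By Theorem 2, the distortion is at least $c\,\varepsilon^{-(d-1)}$. The metrics (7) attain this order as $\varepsilon\to0$.

## 4 Examples

**The strapdown system.** System (1), with $(\omega,\gamma)\in\mathbb R^6$, is controllable: first turn, then steer the double integrator. Write $\delta R=[\delta\theta]R$. Then

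$$\frac d{dt}\delta\theta=0,\qquad\frac d{dt}(\delta v-\delta\theta\times v)=0,\qquad\frac d{dt}\delta r=\delta v .$$

The conserved quantities are the linearized invariant errors of [14]. For periodic inputs, $v$ grows at most linearly. So $\xi_w$ grows at most polynomially, and Theorem 1 applies.

The least depth is two. The pair $(R,v)$ is a single indifferent level, in the metric $|\delta\theta|^2+|\delta v-\delta\theta\times v|^2$. Depth one is impossible, because at rest $\delta r$ can grow linearly.

**Every depth occurs.** On the $n$-torus, with $|u_j|\le2$, take $\dot x_j=u_j+\sin x_{j-1}$ for $2\le j\le d$, and $\dot x_j=u_j$ for the other indices. This is a controllable hierarchy of depth $d$. Its linearization at the origin has a Jordan block of size $d$, so the depth is least.

**Topological restrictions.** Consider systems satisfying the assumptions of Theorem 2. If $\pi_1(M)$ is finite, then $M_1$ cannot be a circle, so $d\le n-1$.

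On the sphere $S^2$, a system without unstable loops therefore preserves a homogeneous metric, which must be round. In suitable coordinates it consists of rigid rotations.

On $SO(3)$, sensitivity is bounded, linear or exponential. The linear case occurs for a heading drift that depends on tilt,

$$\dot R=R[\omega]+\varphi(R^Te_3)\,[e_3]R,\qquad|\omega|\le2,$$

where $\varphi$ is smooth and nonconstant, with $|\varphi|\le1$. The two levels are tilt and heading, and $\omega=0$ gives linear growth.

On a closed surface of negative Euler characteristic, every such system has an unstable loop. Indeed, depth two would force Euler characteristic zero. Depth one would give a nonzero Killing field, whose zeros all have index $+1$.

**The hypotheses.** Controllability cannot be dropped. The horocycle flow of a compact hyperbolic surface has the virtual dynamics of a triple integrator. It is mixing [15], so it has no isometric factor $M_1$ of positive dimension.

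On a noncompact space, loops alone are not enough. The controllable system $\dot x_1=u_1x_2$, $\dot x_2=u_2x_1$ on $\mathbb R^2\setminus\{0\}$, with $u\in\mathbb R^2$, has $G=SL_2(\mathbb R)$. All its multipliers equal one. But $H$ is unbounded, the only invariant line field is radial, and the action on the circle of rays preserves no metric. So it is not an indifferent hierarchy.

## 5 Concluding Remarks

For marginal controllable systems, a hierarchy of indifferent levels is always present, whether or not the given coordinates display it. In the compact setting, its least depth can be read from the monodromies at a single point, as the nilpotency index of the radical of their span.

The exact rate and the observer equivalence are proved only for compact state spaces, and the observer uses samples of the full state. On noncompact spaces marginality is sufficient but not necessary: the fully actuated left-invariant system on $SL_2(\mathbb R)$ is indifferent and is not marginal. We leave open the characterization of indifferent hierarchies on noncompact spaces, and the analogue of Theorem 3 for partial measurements.

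## Appendix

The following classical results are used above.

**(A1) Orbit theorem [16].** If the group $G$ generated by the flows of complete smooth fields $f_u$ is transitive, then the fields $g_*f_u$, for $g\in G$ and $u\in U$, span every tangent space.

**(A2) Subelliptic estimate [17].** Let $\mathcal L=\sum_{i=1}^rX_i^2+X_0$, where the smooth fields $X_1,\dots,X_r$ and their iterated brackets span the tangent space. Locally there is $\epsilon>0$ such that, for $s\ge0$, nested neighborhoods $O'\Subset O$ and smooth $\psi$,

$$\|\psi\|_{H^{s+\epsilon}(O')}\le C\big(\|\mathcal L\psi\|_{H^s(O)}+\|\psi\|_{H^s(O)}\big).$$

Iteration and Sobolev embedding give $|d\psi(x)|\le C\sum_{j=0}^N\sup_O|\mathcal L^j\psi|$ for some $N$, where $O$ is a neighborhood of $x$.

**(A3) Palais' theorem [18].** A finite-dimensional Lie algebra of complete vector fields is induced by a smooth action of the corresponding simply connected Lie group.

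**(A4) Theorems of Auslander and Mostow [12, Theorems 8.24 and 3.3].** Let $\Gamma$ be a discrete subgroup of a connected, simply connected Lie group $A$.

- If $K$ is a closed connected solvable normal subgroup, then the closure of the image of $\Gamma$ in $A/K$ has solvable identity component.
- If $A$ is solvable with nilradical $N$, and $A/\Gamma$ is compact, then $N/(N\cap\Gamma)$ is compact. In particular, $N\Gamma$ is closed.

**(A5) Standard structure theory.**

- A finite-dimensional real associative algebra is the direct sum of its radical and a semisimple subalgebra (Wedderburn).
- A Lie algebra with bounded adjoint group is the direct sum of its center and a compact semisimple ideal. A connected group with compact semisimple Lie algebra is compact (Weyl).
- A connected normal Lie subgroup of a simply connected Lie group is closed and simply connected.
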